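\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pre}{\operatorname{Pre}}

\begin{document}

\title[Complete Finite Abstractions with Bounded Inputs]{Complete Finite Abstractions for Linear Networks with Bounded States and Inputs: An Undecidability Result}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Swikir and Zamani construct complete finite abstractions of networks whose subsystems are stabilizable by local feedback and satisfy a small-gain condition. They need the feedback to be addable to every input without leaving the input set. For a bounded input set, this forces the feedback to vanish. We determine what remains without this assumption for discrete-time linear systems whose states and inputs are confined to boxes, and which are non-blocking and have an interior equilibrium.

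It is undecidable whether such a system has a finite approximately bisimilar abstraction. It is also undecidable whether it has a finite abstraction with one alternating simulation function valid in both directions. Both statements hold at precision $1/100$, in a fixed dimension, for networks of $17$ fully actuated subsystems with arbitrarily weak coupling that pass the stabilizability and small-gain tests. When such an abstraction exists, its least size has no computable bound.

If the two directions may use different functions, there is an exact and decidable criterion. Abstractions of every precision $\eps$ exist if and only if the system is stabilizable and every state can be driven into the interior of the state box. In dimension $n$, $O(\eps^{-n})$ states then suffice.
\end{abstract}

A finite abstraction replaces a control system by a finite one on which controllers can be synthesized algorithmically. It is called \emph{complete} when each of the two systems can imitate the other up to a small output error, so that the failure of synthesis is informative as well as its success. The usual formalization is approximate alternating bisimulation \cite{Tab09}, and the usual sufficient condition is incremental stability \cite{PGT08}.

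Swikir and Zamani \cite{SZ19} obtain complete abstractions of networks from incremental \emph{stabilizability} of the subsystems and a small-gain condition on the stabilized subsystems. Their certificate is a single function that is an alternating simulation function in both directions. For linear subsystems, the local hypothesis is a matrix inequality equivalent to stabilizability \cite[Theorem 3.8]{SZ19}. A further assumption is stated after \cite[Definition 3.1]{SZ19}: the feedback $\mathcal H$ satisfies $\mathcal H(x)+u\in\U$ for every state $x$ and every $u\in\U$. Iterating gives $u+t\mathcal H(x)\in\U$ for all positive integers $t$. Hence $\mathcal H\equiv0$ when $\U$ is bounded, as it is in their finite construction. We ask how far the result extends when the applied input must respect its bounds.

We answer this for linear systems with hard box constraints on states and inputs, assumed non-blocking and with an interior equilibrium. The conclusion of \cite{SZ19} can fail, and no algorithm recognizes when it holds (Theorem \ref{thm:main} and Corollary \ref{cor:und}). The networks that show this are fully actuated and weakly coupled, and they can move from any state to any other in two steps. The lower bound applies to all finite approximately bisimilar abstractions, whether or not they are deterministic, grid-based or compositional.

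The obstruction is the use of \emph{one} function or relation for both directions, which lets the two systems exchange the roles of leader and follower at every step. With a separate function for each direction, stabilizability and a reachability condition are necessary and sufficient for abstractions of every precision (Theorem \ref{thm:two}). Under a linear small-gain condition these abstractions are compositional.

\textbf{Related Work.} Incremental stability yields bisimilar models of single systems \cite{PGT08} and, with a small-gain condition, of networks \cite{PPD16}. An unstable system without control and without a bisimilar model is given in \cite[Example 4.2]{PGT08}. Stabilizability is used for one-sided abstractions in \cite{Tab08} and for networks in \cite{TI08}. Adimoolam \cite{Adi14} observed that stabilizing feedback leaves a bounded input set, and obtained nearly complete models by trimming that set. Liu \cite{Liu17} proves completeness relative to a perturbed system, and Saoud et al.\ \cite{SMM26} use a pair of abstractions for monotone systems. Theorem \ref{thm:two} compares one abstraction with the unmodified system, and its condition is also necessary. Its proof reserves part of the constraints for feedback, as in \cite{Adi14} and in tube-based predictive control \cite{MSR05}. Lower bounds on abstraction size for autonomous systems are derived from rate-distortion theory in \cite{DG25}.

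Undecidability is known for boundedness of matrix products \cite{BT00}, stability of saturated systems \cite{BBKT01}, and stability of linear predictive control \cite{Lof26}. We know of no earlier undecidability result on the existence of finite approximately bisimilar models of linear control systems. We borrow the encoding of words by stochastic matrices from work on isolated cut-points \cite{BMT77,BC03}, and the rank-one reset from \cite{BT00}. That a gap leads to a finite model is in the spirit of Rabin's theorem \cite{Rab63}. The new steps are to force products of these matrices on a single linear system with convex constraints, and to build a finite model that withstands all its other moves.

\section{Notation and Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, $\|\cdot\|_1$ for the $1$-norm, $\one$ for the all-ones vector, and $[a;b]$ for an interval of integers. Inequalities, absolute values, minima and maxima of vectors are taken coordinatewise. A box is a product of nondegenerate compact intervals. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

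\subsection{Discrete-Time Control Systems}
A system is a tuple $\Sigma=(\X,\U,f,h)$ with $f:\X\times\U\rightrightarrows\X$ and $h:\X\to\R^n$. An input $u$ is \emph{enabled} at $x$ if $f(x,u)\ne\emptyset$. As in \cite{Tab09}, quantifiers over inputs range over enabled inputs. The successor set of $x$ is $F(x)=\bigcup_uf(x,u)$. All systems are \emph{non-blocking}, meaning that $F(x)\neq\emptyset$ for every $x$. A system is deterministic if $|f(x,u)|\le1$ always, and finite if $\X$ and $\U$ are finite.

\begin{definition}\label{def:lin}
A \emph{constrained linear system} is a non-blocking system in which $\X\subset\R^n$ and $\U\subset\R^m$ are boxes,
\[
f(x,u)=\{Ax+Bu\}\cap\X,\qquad h(x)=x,
\]
and $x^*=Ax^*+Bu^*$ for some interior points $x^*$ of $\X$ and $u^*$ of $\U$. It is a \emph{network} of $N$ subsystems if the coordinates are partitioned so that
\[
x_i^+=A_ix_i+B_iu_i+\sum_{j\ne i}D_{ij}x_j,\qquad i\in[1;N].
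\]
\end{definition}

For systems $\Sigma,\hat\Sigma$ and a set $S\subseteq\X\times\hat\X$, put
\begin{align*}
\Pre_1(S)&=\{(x,\hat x):\forall\hat u\ \exists u\ \forall x^+\in f(x,u)\ \exists\hat x^+\in\hat f(\hat x,\hat u):(x^+,\hat x^+)\in S\},\\
\Pre_2(S)&=\{(x,\hat x):\forall u\ \exists\hat u\ \forall\hat x^+\in\hat f(\hat x,\hat u)\ \exists x^+\in f(x,u):(x^+,\hat x^+)\in S\}.
\end{align*}
Direction $1$ is from $\hat\Sigma$ to $\Sigma$, and direction $2$ is from $\Sigma$ to $\hat\Sigma$.

\begin{definition}\label{def:sim}
A set $R$ is an \emph{$\eps$-approximate alternating simulation relation} in direction $i$ if $R\subseteq\Pre_i(R)$ and $\|h(x)-\hat h(\hat x)\|\le\eps$ on $R$.

A function $V:\X\times\hat\X\to[0,\infty)$ is an \emph{alternating simulation function of precision $\eps$} in direction $i$ if every pair satisfies
\[
\alpha(\|h(x)-\hat h(\hat x)\|)\le V(x,\hat x),\qquad
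(x,\hat x)\in\Pre_i\big(\{V\le\max\{\sigma(V(x,\hat x)),c\}\}\big),
\]
where $\alpha,\sigma\in\mathcal K_\infty$, $\sigma(t)<t$ for $t>0$, and $0\le c\le\alpha(\eps)$. Its \emph{core} is the set $\{V\le c\}$.
\end{definition}

This is \cite[Definition 1.3]{SZ19} with the input-dependent term absorbed into $c$, which leaves the error in \cite[Proposition 1.4]{SZ19} unchanged. The core is an $\eps$-approximate alternating simulation relation.

\begin{definition}\label{def:abs}
A finite system $\hat\Sigma$ is
\begin{itemize}
\item an \emph{$\eps$-bisimilar abstraction} of $\Sigma$ if one set $R$ is an $\eps$-approximate alternating simulation relation in both directions and relates every $x\in\X$ to some $\hat x$;
\item a \emph{two-function $\eps$-abstraction} if there are alternating simulation functions $V_1,V_2$ of precision $\eps$ in directions $1,2$, and every $x\in\X$ has some $\hat x$ with $(x,\hat x)$ in both cores;
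\item a \emph{one-function $\eps$-abstraction} if, in addition, $V_1=V_2$ with the same $\alpha,\sigma,c$.
\end{itemize}
\end{definition}

The third notion is the form of completeness in \cite{SZ19}, and it implies the other two. The next lemma gives consequences of completeness that concern $\Sigma$ alone.

\begin{lemma}\label{lem:cells}
Let $\Sigma$ be deterministic with $h(x)=x$.
\begin{enumerate}
\item[(a)] For an $\eps$-bisimilar abstraction, the \emph{cells} $C_q=\{x:(x,q)\in R\}$, $q\in\hat\X$, cover $\X$ and have diameter at most $2\eps$. If $x,z$ lie in a common cell, then for every $x^+\in F(x)$ some $z^+\in F(z)$ lies in a common cell with $x^+$.
\item[(b)] If $\Sigma$ has a two-function $\eps$-abstraction, then for every trajectory $(x_t)$ and every $z_0\in\X$ there is a trajectory $(z_t)$ with $\limsup_t\|x_t-z_t\|\le2\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(x,q)\in\Pre_2(S)$, $(z,q)\in\Pre_1(S')$ and $x^+\in F(x)$. The first inclusion gives an enabled $\hat u$ such that $(x^+,q^+)\in S$ for all $q^+\in\hat f(q,\hat u)$. The second, applied to $\hat u$, gives $z^+\in F(z)$ and one such $q^+$ with $(z^+,q^+)\in S'$. Taking $S=S'=R$ proves the last claim of (a), and the other claims are immediate.

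For (b), start from any $q_0$ and apply this argument repeatedly to sublevel sets. We obtain
\[
V_2(x_t,q_t)\le\max\{\sigma_2^t(V_2(x_0,q_0)),c_2\},\qquad
V_1(z_t,q_t)\le\max\{\sigma_1^t(V_1(z_0,q_0)),c_1\}.
\]
The iterates $\sigma_i^t$ tend to zero pointwise, so the triangle inequality gives (b).
\end{proof}

In (a) we say that $x$ \emph{leads} and $z$ \emph{replies}. Either state may lead at any step.

Conversely, functions can be obtained from strategies. Let $\Sigma$ and $\hat\Sigma$ be deterministic. At each step one of them leads to an arbitrary successor, and the other replies with a successor of our choice. In game $1$ the leader is always $\hat\Sigma$. In game $2$ it is always $\Sigma$. In the \emph{symmetric game} an opponent chooses the leader at every step.

\begin{lemma}\label{lem:game}
Suppose both systems have outputs in a bounded set $Y$, and fix $\eps>0$ and one of the games. Suppose there is $T$ such that, from every pair, the replies can keep the output distance at most $\eps$ from time $T$ on. Then there is an alternating simulation function of precision $\eps$ in the corresponding direction, or in both directions for the symmetric game. Its core consists of the pairs from which the replies can do so from time $0$ on.
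\end{lemma}

\begin{proof}
Let $\tau(x,\hat x)\le T$ be the least time from which the bound can be enforced. Every move has a reply that takes $\tau$ to at most $\max\{\tau-1,0\}$. With $\Lambda=2+\operatorname{diam}(Y)/\eps$, take $V=\eps\Lambda^\tau$, $\alpha(t)=t$, $\sigma(t)=t/\Lambda$ and $c=\eps$.
\end{proof}

\section{Undecidability Result}

\subsection{Interconnected Control Systems}
An instance $\mathcal I$ of the infinite Post correspondence problem consists of pairs $(g_j,g_j')$, $j\in[1;k-1]$, of nonempty words over $\{1,2\}$. For a word $w=w_1w_2\cdots$ over $[1;k-1]$, put $g(w)=g_{w_1}g_{w_2}\cdots$, and define $g'(w)$ likewise. It is undecidable whether some infinite $w$ satisfies $g(w)=g'(w)$ \cite{Ruo85}, even for a suitable fixed $k$ \cite{BC03}. We fix such a $k$.

For finite $w$, let $L_w$ be the length of the longest common prefix of $g(w)$ and $g'(w)$, and put $L(\mathcal I)=\sup_wL_w$. By K\"onig's lemma, an infinite solution exists exactly when $L(\mathcal I)=\infty$.

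For a nonempty word $g$ over $\{1,2\}$, the affine map $\theta\mapsto0.g+10^{-|g|}\theta$, in decimal notation, sends $[0,1]$ into $(0,1)$. It therefore acts on the vectors $(1-\theta,\theta)^T$ as a column-stochastic $2\times2$ matrix $G(g)$ with positive entries. Let $d=16$, and index coordinates by $\zeta\in\{0,1\}^4$. Let $\pi\in\R^d$ be the law of four independent bits with means $0.3,0.3,0.4,0.4$, and put
\[
\varphi_\zeta=1-\tfrac12(\zeta_1-\zeta_3)(\zeta_2-\zeta_4)\in[\tfrac12,\tfrac32].
\]
Define $M_0=0$, $M_k=\pi\varphi^T$, and
\[
M_j=G(g_j)\otimes G(g_j)\otimes G(g'_j)\otimes G(g'_j),\qquad j\in[1;k-1].
\]
The matrices $M_1,\dots,M_{k-1}$ are column-stochastic with positive entries. For a finite, possibly empty, word $w$ over $[1;k-1]$, write $M_w=M_{w_1}M_{w_2}\cdots$ and $\mu_w=\varphi^TM_w\pi$.

\begin{lemma}\label{lem:mu}
For every such $w$, $\ \frac1{800}\,100^{-L_w}\le1-\mu_w\le\frac12\,100^{-L_w}$.
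\end{lemma}

\begin{proof}
The vector $M_w\pi$ is the law of four independent bits with means $\theta,\theta,\theta',\theta'$, where $\theta=0.g(w)3$ and $\theta'=0.g'(w)4$. Hence $1-\mu_w=(\theta-\theta')^2/2$. The two expansions first differ at digit $L_w+1$, and all their digits lie in $[0;4]$. Thus $10^{-L_w}/20\le|\theta-\theta'|\le10^{-L_w}$.
\end{proof}

Let $\nu=\lceil\log_2(k+1)\rceil$, and choose distinct vertices $v_0,\dots,v_k$ of $[0,1]^\nu$. The functions $\ell_j(\lambda)=4\|\lambda-v_j\|_1$ are affine on this cube, and
\begin{equation}\label{eq:sel}
\ell_i(\lambda)+\ell_j(\lambda)\ge4\qquad(i\ne j).
\end{equation}
Put $\Gamma=1+4\nu+\max_j\|M_j\|$.

\begin{definition}\label{def:net}
The system $\Sigma_{\mathcal I}$ has state $x=(s,r,\lambda,y)$, where $s,r\in[0,1]^d$, $\lambda\in[0,1]^\nu$ and $y=(y^0,\dots,y^k)$ with $y^j\in[0,1]^d$. Its equations are
\begin{align*}
s^+&=\textstyle\sum_jy^j+u^s,&u^s&\in[-k,1]^d,\\
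(r^+,\lambda^+)&=(u^r,u^\lambda),&(u^r,u^\lambda)&\in[0,1]^{d+\nu},\\
y^{j+}&=M_js+r+(\ell_j(\lambda)-\ell_j(0))\one+u^j,&u^j&\in[-\Gamma,\ell_j(0)]^d.
\end{align*}
\end{definition}

These equations are linear, with $B=I$. Define
\[
a(y)=\max\Big\{0,\sum_jy^j-k\one\Big\},\qquad b_j(x)=\min\{\one,\ M_js+r+\ell_j(\lambda)\one\}.
\]
Then $F(x)$ is the product set
\begin{equation}\label{eq:F}
a(y)\le s^+\le\one,\qquad0\le y^{j+}\le b_j(x),\qquad(r^+,\lambda^+)\in[0,1]^{d+\nu}.
\end{equation}
The state $x^\circ=(\one,\one,0,0)$ is a successor of every state, and $F(x^\circ)=\X$. So the system is non-blocking, and any state is reachable from any other in two steps. The centre of $\X$ is an equilibrium for the interior input
\[
u^s=-\tfrac k2\one,\qquad(u^r,u^\lambda)=\tfrac12\one,\qquad u^j=(\ell_j(0)-2\nu)\one-\tfrac12M_j\one.
\]
Thus $\Sigma_{\mathcal I}$ is a constrained linear system.

For $\gamma\in(0,1]$, let $\Sigma_{\mathcal I}^\gamma$ be obtained by multiplying all coordinates $y^j$ and inputs $u^j$ by $\gamma$. We regard it as a network of $17$ subsystems. Subsystem $i\in[1;16]$ has state $(s_i,r_i,\gamma y_i^0,\dots,\gamma y_i^k)$, and the last subsystem has state $\lambda$. Different subsystems interact only through the equations for $\gamma y^j$. Hence every entry of every coupling matrix has absolute value at most $4\gamma$.

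This scaling does not increase distances, and it leaves distances in $s$ and $\lambda$ unchanged. We prove upper bounds in the unscaled coordinates, and lower bounds using closeness of $s$ and $\lambda$ only. Both then hold for every $\gamma$, and we keep the unscaled notation.

Two more lemmas prepare the main theorem. The first shows that exchanging the leader forces the matrices $M_j$ on any bisimilar abstraction.

\begin{lemma}\label{lem:force}
Let $C_q$ be the cells of an $\eps$-bisimilar abstraction of $\Sigma^\gamma_{\mathcal I}$ with $\eps\le1/4$, and put $S_q=\{a(y):(s,r,\lambda,y)\in C_q\}$. These sets cover $[0,1]^d$ and have diameter at most $2\eps$. For any $\overline\xi,\underline\xi\in S_q$ and $j\in[0;k]$, there are $q'$ and $\overline\xi{}',\underline\xi'\in S_{q'}$ with
\[
\overline\xi{}'\ge\min\{\one,M_j\overline\xi\},\qquad\underline\xi'\le M_j\underline\xi.
\]
\end{lemma}

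\begin{proof}
If $y^0=\xi$ and the other blocks equal $\one$, then $a(y)=\xi$. This gives the covering.

Take states in $C_q$ with values $\overline\xi$ and $\underline\xi$, and call them the upper and the lower copy. No order between the two values is assumed. Let the lower copy lead to $(\underline\xi,0,v_j,0)$. The reply $\overline x=(\overline s,\overline r,\overline\lambda,\overline y)$ satisfies
\[
\overline\xi\le\overline s\le\underline\xi+2\eps\one,\qquad\|\overline\lambda-v_j\|\le2\eps.
\]
The first inequality, together with its counterpart for the copies interchanged, bounds the diameter. The second gives $\ell_i(\overline\lambda)\ge2$, and so $b_i(\overline x)=\one$, for $i\ne j$.

Now let the upper copy lead to a successor with $y^i=b_i(\overline x)$ for all $i$. Its value of $a$ is $b_j(\overline x)\ge\min\{\one,M_j\overline\xi\}$. By \eqref{eq:F}, the reply of the lower copy has $a(y)\le y^j\le M_j\underline\xi$. The two new states lie in a common cell.
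\end{proof}

\begin{lemma}\label{lem:int}
Let $I=[l,u]$ and $\hat I=[\hat l,\hat u]\cap\eta\Z$ be nonempty, with $\hat l,\hat u\in\eta\Z$. Let $J$ be an interval containing $\pm\eta$, $l-\hat l$ and $u-\hat u$. Then each $t\in I$ has some $\hat t\in\hat I$ with $t-\hat t\in J$, and each $\hat t\in\hat I$ has some $t\in I$ with $t-\hat t\in J$.
\end{lemma}

\begin{proof}
Choose a nearest point of the other set. The difference $t-\hat t$ then lies in $[-\eta,\eta]$, or between $0$ and $l-\hat l$, or between $0$ and $u-\hat u$.
\end{proof}

\subsection{Existence and Size of Complete Abstractions}

\begin{theorem}\label{thm:main}
For every instance $\mathcal I$ and every $\gamma\in(0,1]$, the following hold.
\begin{enumerate}
\item[(i)] Every $\frac1{100}$-bisimilar abstraction of $\Sigma_{\mathcal I}^\gamma$ has more than $100^{L(\mathcal I)}$ states. In particular, none exists if $L(\mathcal I)=\infty$.
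\item[(ii)] If $L(\mathcal I)<\infty$, then $\Sigma_{\mathcal I}^\gamma$ has a one-function $\eps$-abstraction for every $\eps>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Fix a finite word $w$. Put $\mu=\mu_w\in(0,1)$, $\Pi=M_kM_w$ and $\psi(\xi)=\varphi^TM_w\xi$. Then $\Pi\pi=\mu\pi$ and $\psi(\Pi\xi)=\mu\psi(\xi)$. Moreover, $\psi$ is monotone and $\psi(\xi)\ge\|\xi\|/2$ for $\xi\ge0$.

We construct abstract states $q_0,q_1,\dots$ such that $S_{q_t}$ contains a point $\overline\xi_t\ge\mu^t\pi$ and the numbers $m_t=\inf_{S_{q_t}}\psi$ strictly decrease. Choose $q_0$ with $\pi\in S_{q_0}$.

Suppose that $q_t$ has been chosen and $\mu^t\ge1/2$. Since $\|\pi\|\ge1/16$, every point of $S_{q_t}$ has norm at least $1/32-1/50$. Hence $m_t>0$, and we can choose $\underline\xi\in S_{q_t}$ with $\mu\psi(\underline\xi)<m_t$. Starting from $\overline\xi_t$ and $\underline\xi$, apply Lemma \ref{lem:force} to the letters of $w$ from right to left, and then to $k$. The successive images of $\mu^t\pi$ are nonnegative and have coordinate sum at most one, so truncation at $\one$ does not affect them. We reach a set $S_{q_{t+1}}$ containing points
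\[
\overline\xi_{t+1}\ge\mu^{t+1}\pi\qquad\text{and}\qquad\underline\xi'\le\Pi\underline\xi.
\]
Thus $m_{t+1}\le\mu\psi(\underline\xi)<m_t$.

The states $q_t$ are distinct because the numbers $m_t$ are. By Bernoulli's inequality, $\mu^t\ge1/2$ for all $t\le1/(2(1-\mu))$. Lemma \ref{lem:mu} gives $|\hat\X|>1/(2(1-\mu))\ge100^{L_w}$. Since $w$ was arbitrary, (i) follows.
\end{proof}

The difficulty in (ii) is that stochastic matrices do not contract the sum of the coordinates. Rounding errors in that sum must be kept from accumulating.

\begin{proof}[Proof of (ii)]
Put $\Delta=100^{-L(\mathcal I)}/800$. Let $m_*>0$ be the smallest entry of $\pi,M_1,\dots,M_{k-1}$, and let $\mathcal P$ be the set of all vectors $M_w\pi$. Every $p\in\mathcal P$ satisfies
\begin{equation}\label{eq:gap}
m_*\one\le p\le\one,\qquad M_jp\le(1-\Delta)\pi\quad\text{for }j\in\{0,k\},
\end{equation}
where the second inequality comes from Lemma \ref{lem:mu}. Set $c_0=d(4\nu+2)$ and $c_1=c_0/m_*$. Choose $\eta>0$ with $1/\eta$ an integer and
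\begin{equation}\label{eq:eta}
4\nu\eta\le1,\qquad(2c_1+c_0+k)\eta\le\Delta m_*\eps/2.
\end{equation}

\emph{The abstraction.} Let $\hat\X$ consist of the states with all coordinates in $\eta\Z$, and let $\hat h$ be the inclusion. For a grid vector $\hat s$, obtain $[M_j\hat s]$ by rounding each coordinate of $M_j\hat s$ up or down to $\eta\Z$. For $j\in[1;k-1]$, choose the rounding so that the coordinate sum is preserved. This is possible because that sum is $\one^T\hat s\in\eta\Z$. Put
\[
\hat b_j(\hat x)=\min\{\one,\ [M_j\hat s]+\hat r+\ell_j(\hat\lambda)\one\}.
\]
The successors of $\hat x$ are the grid points satisfying \eqref{eq:F} with the bounds $a(\hat y)$ and $\hat b_j(\hat x)$, which are grid vectors. An abstract input names the desired successor, so $\hat\Sigma$ is deterministic. It is non-blocking because $x^\circ$ is always a successor.

\emph{The relation.} An \emph{envelope} is a box
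\[
E(p,z)=\{e\in\R^d:|e-z|\le\tfrac\eps2p\},\qquad p\in\mathcal P,\quad|\one^Tz|\le c_0\eta,\quad\|z\|_1\le c_1\eta.
\]
By \eqref{eq:gap} and \eqref{eq:eta}, every envelope $E$ satisfies
\begin{equation}\label{eq:env}
[-k\eta,k\eta]^d\subseteq E\subseteq[-\eps,\eps]^d.
\end{equation}
Applying $\min\{\one,\cdot\}$ or $\max\{0,\cdot\}$ to two vectors moves each coordinate of their difference towards zero. It therefore keeps the difference in $E$. Let $R$ be the set of pairs $(x,\hat x)$ satisfying both of the following conditions.
\begin{itemize}
\item[(R1)] $\|(s,r,\lambda)-(\hat s,\hat r,\hat\lambda)\|\le\eps$. Moreover, for some $j$, the vector $b_j(x)-\hat b_j(\hat x)$ lies in an envelope and $b_i(x)=\hat b_i(\hat x)=\one$ for all $i\ne j$.
\item[(R2)] $\|y-\hat y\|\le\eps$, and $a(y)-a(\hat y)$ lies in an envelope.
\end{itemize}
By \eqref{eq:F}, a reply chooses its components $(s,r,\lambda)$ and $y$ independently. The next two claims hold whichever system leads.

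\emph{Claim A. If {\rm(R1)} holds, the reply can choose $y$ so that {\rm(R2)} holds at the next step.}

Let $j$ and $E$ be as in (R1). By Lemma \ref{lem:int}, the reply can achieve $e=y^{j+}-\hat y^{j+}\in E$. The other $k$ blocks range over the whole cube or its grid. If $\Sigma$ replies, it copies them. If $\hat\Sigma$ replies, it rounds them so that, in each coordinate $l$, the errors are nonpositive when $e_l\ge0$ and nonnegative otherwise. By \eqref{eq:env}, $\sum_i(y^{i+}-\hat y^{i+})\in E$ and $\|y^+-\hat y^+\|\le\eps$. Hence $a(y^+)-a(\hat y^+)\in E$, which proves the claim.

\emph{Claim B. If $a(y)-a(\hat y)$ lies in an envelope $E(p,z)$, the reply can choose $(s,r,\lambda)$ so that {\rm(R1)} holds at the next step.}

By Lemma \ref{lem:int}, the reply can achieve $e=s^+-\hat s^+\in E(p,z)$. Let $j$ minimize $\ell_j$ at the leader's new value of $\lambda$. If $\Sigma$ replies, it copies $r$ and $\lambda$. If $\hat\Sigma$ replies and $\one^Tz\ge0$, it rounds $r^+$ up and each coordinate of $\lambda^+$ away from $v_j$. If $\one^Tz<0$, it rounds both in the opposite direction.

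In all cases the first part of (R1) holds. For $i\ne j$, \eqref{eq:sel} gives $\ell_i\ge2$ for the leader and $\ell_i\ge2-4\nu\eta\ge1$ for the reply. So $b_i(x^+)=\hat b_i(\hat x^+)=\one$.

Before truncation, the two $j$th bounds differ by $M_je+\omega$, where
\[
\omega=(M_j\hat s^+-[M_j\hat s^+])+(r^+-\hat r^+)+(\ell_j(\lambda^+)-\ell_j(\hat\lambda^+))\one,\qquad\|\omega\|_1\le c_0\eta.
\]
It remains to place $M_je+\omega$ in an envelope. If $j\in\{0,k\}$, then \eqref{eq:gap} and \eqref{eq:eta} give
\[
|M_je+\omega|\le\tfrac\eps2(1-\Delta)\pi+(2c_1+c_0)\eta\one\le\tfrac\eps2\pi,
\]
so $E(\pi,0)$ works. Otherwise put $z^+=M_jz+\omega$. Then $|M_je+\omega-z^+|\le\frac\eps2M_jp$, and $M_jp\in\mathcal P$. Our roundings ensure $(\one^T\omega)(\one^Tz)\le0$. Therefore $|\one^Tz^+|=|\one^Tz+\one^T\omega|\le c_0\eta$. Finally, $M_j-m_*\one\one^T$ is nonnegative with column sums $1-dm_*$, so
\[
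\|z^+\|_1\le dm_*c_0\eta+(1-dm_*)c_1\eta+c_0\eta\le c_1\eta+(2-d)c_0\eta\le c_1\eta.
\]
Thus $E(M_jp,z^+)$ is an envelope containing $M_je+\omega$, and the claim is proved.

By the two claims, the replies can keep any pair of $R$ in $R$ in the symmetric game. Also $(x^\circ,x^\circ)\in R$ and $F(x^\circ)=\X$, so $R$ relates every $x\in\X$ to some $\hat x$.

\emph{Reaching the relation.} We show that from any pair the replies can reach $R$ in four steps. Put $b=\min_jb_j$ and $\hat b=\min_j\hat b_j$. By \eqref{eq:sel}, at most one $b_j(x)$ differs from $\one$. Hence the possible values of $a(y^+)$ are exactly the vectors between $0$ and $b(x)$. The same holds on the grid with $\hat b(\hat x)$. A state with $\lambda=v_0$ has $b=r$, and likewise $\hat b=\hat r$, because $M_0=0$. The replies proceed as follows, with unspecified components chosen arbitrarily.
\begin{itemize}
\item At steps $1$ and $2$, take $\lambda=v_0$, and take $r$ to be the leader's new value of $b$ or $\hat b$, rounded if necessary. Then $\|b-\hat b\|\le\eta$ at times $1$ and $2$.
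\item At steps $2$ and $3$, use Lemma \ref{lem:int} to choose $y$ so that $\|a(y)-a(\hat y)\|\le\eta$ at times $2$ and $3$.
\item At steps $3$ and $4$, use Claim B to obtain (R1). At step $4$, use Claim A to obtain (R2).
\end{itemize}
Lemma \ref{lem:game} with $T=4$ now gives one function for both directions whose core contains $R$.
\end{proof}

\begin{corollary}\label{cor:und}
There is a dimension $n$ such that the following holds for every rational $\gamma\in(0,1]$. Consider constrained linear networks of dimension $n$ with rational data and $17$ subsystems, in which $B_i=I$, all coupling entries are at most $4\gamma$ in absolute value, and every state is reachable from every state in two steps.
\begin{enumerate}
\item[(a)] The existence of an $\eps$-bisimilar abstraction is undecidable in this class, and so is the existence of a one-function $\eps$-abstraction. This holds whether one asks for $\eps=1/100$ or for all $\eps>0$.
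\item[(b)] Among the networks of this class that have one-function abstractions of every precision, no computable function of the data bounds the least size of a $\frac1{100}$-bisimilar abstraction.
\end{enumerate}
\end{corollary}

\begin{proof}
The network $\Sigma_{\mathcal I}^\gamma$ belongs to the class and is computable from $\mathcal I$. Its dimension depends only on $k$. By Theorem \ref{thm:main}, each question in (a) has a positive answer exactly when $L(\mathcal I)<\infty$.

Suppose that a computable function as in (b) exists. Given $\mathcal I$, compute $L$ such that $100^L$ exceeds its value at $\Sigma_{\mathcal I}^\gamma$. By Theorem \ref{thm:main}, $L(\mathcal I)<\infty$ if and only if $L(\mathcal I)<L$. Since all $g_j,g'_j$ are nonempty, the latter can be checked on the words of length at most $L$. This would decide the infinite correspondence problem.
\end{proof}

\begin{remark}
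For small $\gamma$, the networks $\Sigma_{\mathcal I}^\gamma$ pass the stabilizability and small-gain tests of \cite{SZ19}. With $K_i=-A_i$ we have $A_i+B_iK_i=0$, so \cite[Assumption 3.6]{SZ19} holds with $Z=I$. The internal gains in the proof of \cite[Theorem 3.8]{SZ19} are then linear with slopes $O(\gamma)$, uniformly in $\mathcal I$. Hence the cycle condition of \cite[Theorem 2.4]{SZ19} holds. These tests do not detect that $A_i$ has entries of size $1/\gamma$, which the bounded input cannot always cancel. With sufficiently large input boxes, the same equations give $F(x)=\X$ for all $x$, and abstraction is trivial.
\end{remark}

\section{Construction of Symbolic Models}

We now allow a separate function for each direction. Let $\Sigma$ be a constrained linear system, translated so that $(x^*,u^*)=(0,0)$.

If $(A,B)$ is stabilizable, there are a matrix $K$, a norm $P$ and constants $\kappa\in(0,1)$, $c_P\ge1$ with
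\[
\|e\|\le P(e)\le c_P\|e\|,\qquad P((A+BK)e)\le\kappa P(e).
\]
Choose $\rho>0$ such that $\B=\{P\le\rho\}$ satisfies $\B\subseteq\X$ and $K\B+[-\rho,\rho]^m\subseteq\U$. Put $\overline P=\max_\X P\ge\rho$ and
\[
\chi=\frac{(1-\kappa)\rho}{2(\overline P+\rho)},\qquad\delta_0=\frac{2c_P(1+\|B\|)\eta}{(1-\kappa)\rho},
\]
where $\eta>0$ is small enough that $\delta_0<1$. Let $Q$ round each coordinate to a nearest point of $\eta\Z$.

\begin{definition}\label{def:grid}
The system $\hat\Sigma_\eta$ has $\hat h(\hat x)=\hat x$ and
\begin{gather*}
\hat\X=\eta\Z^n\cap\big((1-\delta_0)\X+\delta_0\B\big),\qquad\hat\U=\eta\Z^m\cap\U,\\
\hat f(\hat x,\hat u)=\{Q(A\hat x+B\hat u)\}\cap\hat\X.
\end{gather*}
\end{definition}

We say that $q$ \emph{$\delta$-follows} a point $p\in\X$ if $P(q-(1-\delta)p)\le\rho\delta$. This implies $\|q-p\|\le2\overline P\delta$. The follower tracks a shrunken copy of the leader, which leaves room for feedback. The condition is not symmetric in $p$ and $q$, and this is why two functions appear.

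\begin{lemma}\label{lem:tube}
Let $\delta,\delta^+\in[\delta_0,1]$ with $|\delta^+-\delta|\le\chi\delta$. Let each of $p,q$ be a state of $\Sigma$ or of $\hat\Sigma_\eta$. If $q$ $\delta$-follows $p$, then for every successor $p^+$ of $p$, some successor $q^+$ of $q$ $\delta^+$-follows $p^+$.
\end{lemma}

\begin{proof}
Let $u$ be the input producing $p^+$. Put $e=q-(1-\delta)p$ and $v=Q((1-\delta)u+Ke)$. Since $e\in\delta\B$ and $\eta\le\rho\delta$, we have $v\in(1-\delta)\U+\delta\U=\U$. So $v\in\hat\U$. Let $q^+$ be $Aq+Bv$, rounded if $q$ is a state of $\hat\Sigma_\eta$. Then
\[
q^+-(1-\delta)p^+=(A+BK)e+\omega,\qquad\|\omega\|\le(1+\|B\|)\eta.
\]
Consequently
\[
P(q^+-(1-\delta^+)p^+)\le\kappa\rho\delta+\tfrac12(1-\kappa)\rho\delta+\chi\delta\overline P=(1-\chi)\rho\delta\le\rho\delta^+.
\]
By convexity, $q^+\in(1-\delta^+)\X+\delta^+\B\subseteq(1-\delta_0)\X+\delta_0\B\subseteq\X$. Hence $v$ is enabled.
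\end{proof}

Every state of $\hat\Sigma_\eta$ $\delta_0$-follows some state of $\Sigma$. The lemma therefore shows that $\hat\Sigma_\eta$ is non-blocking.

\begin{theorem}\label{thm:two}
For a constrained linear system $\Sigma$ of dimension $n$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Sigma$ has a two-function $\eps$-abstraction for every $\eps>0$.
\item[(ii)] $(A,B)$ is stabilizable, and from every state some trajectory reaches the interior of $\X$.
\end{enumerate}
If they hold, there is a constant $c_*$ such that $\hat\Sigma_\eta$ is a two-function $c_*\eta$-abstraction for all small $\eta$. In particular, $O(\eps^{-n})$ states suffice.
\end{theorem}

\begin{proof}
Assume (i), and apply Lemma \ref{lem:cells}(b) to the zero trajectory. For every $\eps>0$, every state starts a trajectory with $\limsup_t\|x_t\|\le2\eps$. For small $\eps$ this trajectory enters the interior. If $(A,B)$ were not stabilizable, there would be a nonzero complex row vector $\xi$ with $\xi B=0$, $\xi A=\mu\xi$ and $|\mu|\ge1$. Every trajectory would satisfy $|\xi x_t|\ge|\xi x_0|$. This is a contradiction when $\xi x_0\ne0$ and $\eps$ is small.

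Assume (ii). Convex combinations of trajectories are trajectories. In particular, a state in $\theta\X$ with $0\le\theta\le1$ can remain in $\theta\X$. Applying (ii) to the vertices of $\X$ and taking convex combinations, we find $T_0$ and $\delta_1\in(0,1)$ such that every state can be driven into $(1-\delta_1)\X$ in exactly $T_0$ steps. Take $\eta$ small enough that $\delta_0\le\delta_1$.

\emph{Catching up from an arbitrary pair.} An abstract follower $\delta_0$-follows some point $p\in\X$. A concrete follower can, after $T_0$ steps, $\delta_1$-follow some $p\in\X$. Let $p$ move along any trajectory of $\Sigma$, and use Lemma \ref{lem:tube} with $\delta^+=\min\{1,(1+\chi)\delta\}$. After boundedly many steps, $\delta=1$ and the follower is in $\B$.

A point of $\B$ $1$-follows every point of $\X$, including the actual leader. Now use the lemma with this leader and $\delta^+=\max\{\delta_0,(1-\chi)\delta\}$. In both games $1$ and $2$, the distance is at most $2\overline P\delta_0$ after a time that is bounded over all initial pairs.

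The feedback $u=Kx$ is admissible in $\B$. Together with the first part of this strategy, it gives a time $T_1$, independent of $\eta$, at which any state of $\Sigma$ can be brought into $\frac12\B$.

\emph{Matching initial states.} Given $x\in\X$, put $z=Q((1-\delta_0)x)$. Then $z$ $\delta_0$-follows $x$, so $z\in\hat\X$. In game $2$, the distance can therefore be kept at most $2\overline P\delta_0$ from time $0$.

For game $1$ we use Hoffman's bound \cite{Hof52}: for each matrix $G$ there is $H$ such that every $u$ is within distance $H\|\max\{Gu-g,0\}\|$ of $\{u':Gu'\le g\}$, whenever this set is nonempty. The inputs enabled at a state $\tilde x$ form a nonempty polyhedron whose constraint matrix depends only on $B$. So for any $u\in\U$ and $z'\in\X$, some enabled input lies within $H\|A\tilde x+Bu-z'\|$ of $u$.

Let $(z_t)$ be the leader's trajectory from $z$. Apply this bound at each step to the leader's input and to $z'=z_{t+1}$. We obtain, step by step, a trajectory $(\tilde x_t)$ of $\Sigma$ from $x$ with
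\[
\|\tilde x_{t+1}-z_{t+1}\|\le(1+H\|B\|)\big(\|A\|\,\|\tilde x_t-z_t\|+\eta\big).
\]
Since $\|x-z\|=O(\eta)$, we have $\|\tilde x_t-z_t\|\le c'\eta$ for $t\le T_1$, with $c'$ independent of $x$ and $\eta$.

Let $(x'_t)$ be a trajectory from $x$ with $x'_{T_1}\in\frac12\B$. Put $\delta=\max\{\delta_0,2c_Pc'\eta/\rho\}$, which is at most one for small $\eta$. Until time $T_1$, the follower plays $x_t=(1-\delta)\tilde x_t+\delta x'_t$. Then $\|x_t-z_t\|\le c'\eta+2\overline P\delta$ for $t\le T_1$, and
\[
P\big(x_{T_1}-(1-\delta)z_{T_1}\big)\le c_Pc'\eta+\rho\delta/2\le\rho\delta.
\]
From then on it uses Lemma \ref{lem:tube} with this constant $\delta$.

All the distance bounds are at most $c_*\eta$ for a constant $c_*$. Lemma \ref{lem:game} gives the two functions, and $(x,z)$ lies in both cores.
\end{proof}

\begin{proposition}
Condition {\rm(ii)} of Theorem \ref{thm:two} is decidable for constrained linear systems with rational data.
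\end{proposition}

\begin{proof}
Stabilizability is decidable. By the convexity argument above, reachability of the interior needs to be checked only from the vertices of $\X$. For a given horizon this is a linear program. We show that horizons below $3^n$ suffice.

Let $\Phi_t$ be the smallest face of $\X$ containing the set reachable at time $t$ from a given vertex. That set is convex, so it contains a point $z$ in the relative interior of $\Phi_t$. For any $x\in\Phi_t$, write $z=\theta x+(1-\theta)x'$ with $x'\in\Phi_t$ and $0<\theta<1$. Then
\[
\theta F(x)+(1-\theta)F(x')\subseteq F(z)\subseteq\Phi_{t+1}.
\]
Since $F(x')\ne\emptyset$ and $\Phi_{t+1}$ is a face, $F(x)\subseteq\Phi_{t+1}$. So $\Phi_{t+1}$ is the smallest face containing $F(\Phi_t)$, and it depends only on $\Phi_t$. A box has $3^n$ nonempty faces. If the sequence ever reaches $\X$, it does so before time $3^n$.
\end{proof}

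\begin{remark}
Suppose that $\Sigma$ is a network satisfying {\rm(ii)}, with local feedbacks $K_i$ and norms $P_i$ obeying the linear small-gain condition
\[
P_i\Big((A_i+B_iK_i)e_i+\sum_{j\ne i}D_{ij}e_j\Big)\le\kappa\max_jP_j(e_j),\qquad\kappa<1.
\]
Take $K$ block diagonal and $P=\max_iP_i$. Then $\B$, $\hat\X$ and $\hat\U$ are products, and $\hat\Sigma_\eta$ is an interconnection of $N$ finite subsystems. The constant $c_*$ and the admissible range of $\eta$ depend only on $\kappa,c_P,\rho,\overline P,\|A\|,\|B\|,T_0,\delta_1$ and $H$. Here $H$ can be taken as the largest Hoffman constant of a block $B_i$. For families in which these constants can be chosen uniformly, the precision is independent of $N$, as in \cite{SZ19}, and the input bounds are respected.
\end{remark}

\section{Case Study}

\subsection{An Unstable Scalar System}
The gap between one and two functions already appears in dimension one. Consider $x^+=ax+u$ with $a>1$, $\U=[-1,1]$ and $\X=[-r,r]$. The system is non-blocking exactly when $r\le1/(a-1)$.

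\begin{proposition}
Let $0<r\le1/(a-1)$. Two-function abstractions of every precision exist if and only if $r<1/(a-1)$. Bisimilar abstractions of every precision exist if and only if $r\le1/(a+1)$, and the same holds for one-function abstractions.
\end{proposition}

\begin{proof}
If $r=1/(a-1)$, then $F(r)=\{r\}$. For smaller $r$, every $F(x)$ meets the interior. Theorem \ref{thm:two} gives the first claim.

Put $c=1/(a+1)$. If $r\le c$, then $F(x)=\X$ for all $x$. A fine grid with all transitions allowed, together with $V=|x-\hat x|$, is a one-function abstraction.

Let $r>c$, and consider an $\eps$-bisimilar abstraction. Two of the points $x_l=c+(r-c)a^{-2l}$, $l\ge0$, share a cell. Call them the upper copy $x_l$ and the lower copy $x_{l'}$, where $l<l'$. In each round, the lower copy leads to its smallest successor, and then the upper copy leads to its largest successor.

Suppose that a round starts with the upper copy at least $c+t$ and the lower copy at most $c+t'$, where $t,t'\ge0$ and $a^2t\le r-c$. After one step the bounds are $-c+at$ and $-c+at'$. After two steps they are $c+a^2t$ and $c+a^2t'$. Thus, after $l$ rounds, the upper copy is at $r$ and the lower copy is at most $c+(r-c)a^{-2}$. Lemma \ref{lem:cells}(a) gives $2\eps\ge(r-c)(1-a^{-2})$.
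\end{proof}

For this system, arbitrarily precise bisimilar abstractions disappear as soon as the input bound excludes a single transition within $\X$.

\subsection{Fully Connected Network}
Lemma \ref{lem:cells} does not require linearity. The network in \cite[Section 4.2]{SZ19} is
\[
x_i^+=0.9x_i+\sin x_i+\frac{0.1}{N-1}\sum_{j\ne i}x_j+u_i,\qquad x_i\in[0,10],\quad u_i\in[0,1].
\]
Suppose that the stated bounds apply to the whole input, feedback included. The origin is an equilibrium. For $x\ge2$ we have $0.9x+\sin x\ge1.8$, because $\sin x\ge0$ on $[2,\pi]$ and $0.9\pi-1>1.8$. Hence no trajectory leaves $[2,10]^N$. By Lemma \ref{lem:cells}(b), every two-function $\eps$-abstraction has $\eps\ge1$, whatever its size. The arbitrarily small errors obtained for this network in \cite{SZ19} therefore require applied inputs outside $[0,1]$.

\section{Conclusion}
We studied complete finite abstractions of non-blocking linear systems with box constraints and an interior equilibrium. With one function or relation for both directions, existence is undecidable and the least size has no computable bound, even for weakly coupled, fully actuated networks of fixed dimension. So the stabilizability and small-gain tests of \cite{SZ19} cannot be refined into an exact algorithmic test. With one function for each direction, an exact test for abstractions of every precision exists, and a grid model suffices. Our reduction uses subsystems of dimension greater than one. It does not settle the case of weakly coupled scalar subsystems.

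\end{document}
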